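# When One Score Is Not Enough: Sharp Limits of Index Policies for Lexicographic Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy rules rank each alternative by an index computed from its own observations. For scalar responses, they select the best of $K$ alternatives with a budget linear in $K$. The IRIS method obtains a linear budget for interval responses, ordered by midpoint and then radius, by interlacing two sampling channels. Its guarantees fix the number of midpoint ties. We determine how many ties one index can tolerate, and how many indices are needed beyond that point.

We consider $d$ lexicographically ordered objectives with a known gap $\gamma$. A policy runs $q$ index channels on separate data and then makes an arbitrary joint decision. Suppose that the noise is standard Gaussian, $q<d$, no random seed is shared, and up to $J\gg K/\log K$ alternatives tie for the best first objective. At budget $2bJ\log J/\gamma^2$, the optimal worst-case probability of correct selection then tends to exactly $\min\{b,1\}$. One index achieves a linear budget when $J=O(K/\log K)$, and $d$ indices do so for any number of ties, with error exponentially small in the budget per alternative. With unrestricted ties and fewer than $d$ indices, even a shared seed leaves a polynomially large error.

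## 1 Introduction

Large-scale ranking and selection (R&S) seeks the best of many simulated alternatives under a fixed budget. For scalar responses, a simple design works well: give each alternative a number based on its own data, and always sample the alternative with the largest number. Under a positive gap, such index rules keep a positive probability of correct selection (PCS) with a budget linear in $K$ (Li et al., 2025a;b).

Anonymous (2027) studies language models that answer with intervals. The target has the largest expected midpoint and, among the $K_1$ alternatives sharing that midpoint, the smallest expected radius. That paper sets weighted scores aside and proposes IRIS, which interlaces a midpoint channel with a radius channel restricted to a candidate set. Its theorems hold for fixed $K_1$, and the initial sample size they require grows with $K_1$. Two questions follow. How far can $K_1$ grow? And could a sufficiently clever nonlinear score replace the second channel?

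The obstacle to a single score is a cycle. A score must prefer midpoint and radius $(m,r)$ to $(m,r+\gamma)$. From a few observations, it cannot tell $(m,r+\gamma)$ from $(m+\delta,r+\gamma)$ when $\delta$ is small. After $\gamma/\delta$ such steps, it prefers $(m,r)$ to an alternative with midpoint $m+\gamma$. We show that this obstacle survives arbitrary history-dependent indices and an unrestricted final decision. A topological version defeats any $d-1$ indices for $d$ objectives.

We prove three results. All assume a known gap and channels that keep separate data. The lower bounds are worst-case statements for Gaussian responses.

- **An exact limit below $d$ channels.** With $q<d$ channels, no shared seed, and up to $J\gg K/\log K$ ties, the optimal PCS at budget $2bJ\log J/\gamma^2$ tends to $\min\{b,1\}$. For $J=K$, equal allocation on a random subset attains this limit, so the adaptivity of the indices gains nothing. For $J=O(K/\log K)$, one index achieves a linear budget.
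- **A matching construction.** With $d$ greedy channels and sub-Gaussian responses, a budget of order $K\log(1/\alpha)$ gives error at most $\alpha$, for fixed $d$ and $\gamma$ and any number of ties. No candidate set is needed.
- **The threshold $d$ survives shared randomness.** With unrestricted ties and $q<d$, the limiting error at budget $cK$ is at least an inverse power of $c$. For one channel with a shared seed, its exact order is $c^{-1/2}$.

For intervals, one index therefore tolerates ties up to order $K/\log K$ and no further, while two indices tolerate any number.

## 2 Related Work

**Index rules for large-scale selection.** Li et al. (2025a) prove that greedy and explore-first greedy rules are sample optimal. Li et al. (2025b) treat UCB rules whose bonus depends only on an alternative's own sample size, and they select the most sampled alternative. Our Lemmas 1(a) and 5 adapt their boundary-crossing argument. Hong et al. (2022) show that standard static allocations need order $K\log K$ samples. Knockout tournaments avoid that logarithm (Feige et al., 1994; Hong et al., 2022) but are not index rules. We know of no earlier result that determines how many indices a linear budget requires.

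**Lexicographic objectives and scalarization.** Debreu (1954) observed that the lexicographic order on $\mathbb R^2$ has no real-valued utility. That obstruction disappears under a known gap, because rounding then gives a utility. The cycle above is Tversky's (1969) intransitive lexicographic semiorder, with sampling noise acting as the perception threshold. Drugan & Nowé (2013) run a separate bandit procedure for each of several scalarizations. Xue et al. (2026a;b) study fixed-confidence lexicographic identification. The local stability assumed by Xue et al. (2026b) excludes exact ties for the best first objective.

**Replicability and rounding.** Dixon et al. (2023) use the Sperner–KKM lemma to show that replicable estimation of $d$ means needs lists of size $d+1$. This is the closest analogue of our threshold. Their bound does not apply here, because our policies need not produce agreeing estimates and our instances must have exact ties or full gaps. Our constructions borrow diagonally shifted grids (Chan, 1998) and randomly shifted rounding (Impagliazzo et al., 2022). Our lower bounds use the Hex theorem (Gale, 1979) and a standard substitution construction of digraphs with large dichromatic number, a notion due to Neumann-Lara (1982).

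## 3 Problem Formulation

There are $K$ alternatives and $d\ge2$ objectives. Alternative $k$ returns observations in $\mathbb R^d$ with mean $\mu_k$. For intervals, $d=2$ and an observation is (midpoint, $-$radius). Fix a known gap $\gamma>0$. Write $x\succ y$ if, for some $l$,

$$x_j=y_j\quad(j<l),\qquad x_l\ge y_l+\gamma .$$

**Assumption 1** (Lexicographic gap)**.** There is a target $k^*$ with $\mu_{k^*}\succ\mu_k$ for all $k\ne k^*$.

Let $K_1:=\#\{k:\mu_{k,1}=\mu_{k^*,1}\}$. For $d=2$, Assumption 1 is the gap condition of Anonymous (2027) with a common gap and no restriction on $K_1$.

**Assumption 2** (Observations)**.** Observations are independent across alternatives and i.i.d. within each alternative. Each centered coordinate $Z$ satisfies $\mathbb Ee^{uZ}\le e^{u^2/2}$ for all $u\in\mathbb R$.

The coordinates of one observation may be dependent. Let $\mathcal G(K,J)$ be the set of instances that satisfy Assumption 1, have $K_1\le J$, and have observations $\mathcal N(\mu_k,I_d)$.

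Our lower bounds also hold for intervals with nonnegative radii. The hard instances can be placed so that every mean radius exceeds $K$. Clipping the radius noise to $[-K,K]$ then preserves the means and changes the PCS by $o(1)$.

Two definitions fix the policy class and the performance measure.

**Definition 1** (Index policy)**.** A *$q$-channel index policy* with budget $B$ fixes integers $B_i\ge0$ with $B_1+\dots+B_q\le B$. Each alternative $k$ has an independent private random variable $\xi_k$. After channel $i$ has observed $k$ a total of $n$ times, it assigns $k$ an index $I_{ik}(n)\in[-\infty,\infty]$, which is an arbitrary measurable function of $\xi_k$ and those $n$ observations. Channel $i$ takes $B_i$ observations, each from the alternative with the largest current index, with ties going to the smallest label. The selection $\widehat k$ is an arbitrary function of all observations and all $\xi_k$. A *seeded* policy is a random mixture of such policies.

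The index functions may depend on $i,k,n,K,J,B$ and $\gamma$. The order in which channels are interlaced is immaterial. One channel covers the greedy, explore-first greedy and UCB rules of Li et al. (2025a;b), applied to any score.

The definition excludes indices that use the global clock, another alternative's data, or another channel's data. In particular, it excludes the candidate set of IRIS. Our lower bounds concern what could replace that coupling, and they do not apply to IRIS itself.

**Definition 2** (Minimax PCS)**.** $\mathrm{PCS}^*_q(K,J,B)$ is the supremum, over unseeded $q$-channel index policies with budget $B$, of $\inf_{\mathcal G(K,J)}\Pr(\widehat k=k^*)$.

The worst case is taken separately at each $K$. All limits in $K$ keep $d$, $q$ and $\gamma$ fixed.

## 4 Fewer Channels than Objectives

To recognize the target among $J$ tied alternatives, a policy must observe it about $2\log J/\gamma^2$ times. A useful index gives that many observations to the target and far fewer to the rest. With fewer than $d$ indices, there is always an instance on which the channels fail to favor the target in this way.

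**Theorem 1** (Exact limit below $d$ channels)**.** *Let $1\le q<d$ and $1\le J=J_K\le K$.*

*(i) If $J\log K/K\to\infty$ and $\gamma^2B_K/(2J\log J)\to b\in[0,\infty)$, then*

$$\lim_{K\to\infty}\mathrm{PCS}^*_q(K,J,B_K)=\min\{b,1\}.$$

*(ii) If $J=O(K/\log K)$, then for every $\alpha\in(0,1)$ there is a finite $c$ such that*

$$\liminf_{K\to\infty}\mathrm{PCS}^*_q(K,J,\lfloor cK\rfloor)\ge1-\alpha .$$

In case (i), every linear budget has $b=0$, so its worst-case PCS tends to zero. The limit does not depend on $q$: the second through $(d-1)$st channels add nothing. The hard instances have at most four distinct mean vectors.

For the lower bound, we assign to each mean vector the $q$ index thresholds at which a population with that mean would exhaust the channel budgets. Since $q<d$, the Hex theorem yields two vectors $\theta\succ\theta'$ with essentially the same thresholds. A target with mean $\theta$ then gains no advantage over a population with mean $\theta'$. The matching policy is greedy on the first objective, with a cap on each sample size. The proofs are in Appendix A.

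## 5 One Channel per Objective

Rounding the first $d-1$ objectives to a grid gives a correct score unless the target lies near a grid boundary. Each of these objectives can spoil only one of $d$ diagonally shifted grids, so one grid always works.

Put $w:=\gamma/2$. For an offset $u\in\mathbb R$, define

$$\varphi_u(x):=\Big(\Big\lfloor\frac{x_1-u}{w}\Big\rfloor,\dots,\Big\lfloor\frac{x_{d-1}-u}{w}\Big\rfloor,\;x_d\Big),$$

and compare these vectors lexicographically. Repeated use of $(z,t)\mapsto z+\pi^{-1}\arctan t$ embeds this order in $\mathbb R$, so we regard $\varphi_u$ as a real score. Say that $x$ *beats* $x'$ if $x_l>x'_l$ at the first coordinate with $|x_l-x_l'|\ge\gamma/2$.

**Algorithm 1: Shifted-Grid Greedy Selection**

*Input:* $K$, $\gamma$, and an integer $n_e\ge1$. *Output:* $\widehat k$.

1. For each channel $i=1,\dots,d$:
   - Observe every alternative $n_e$ times.
   - For $Kn_e$ further steps, observe the alternative whose sample mean in this channel has the largest score $\varphi_{iw/d}$.
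   - Nominate a most sampled alternative $k_i$.
2. Let $x^{(i)}$ be the mean of the first $n_e$ observations of $k_i$ in channel $i+1$, where channel $d+1$ means channel 1.
3. Return a nominee $k_i$ such that $x^{(i)}$ beats $x^{(j)}$ whenever $k_j\ne k_i$. If there is none, return $k_1$.

**Theorem 2** (Sufficiency of $d$ channels)**.** *Algorithm 1 is a $d$-channel index policy with budget $2dn_eK$. Under Assumptions 1–2, for every $K$ and $K_1$,*

$$\Pr(\widehat k\ne k^*)\le7d^2\exp\Big(-\frac{n_e\gamma^2}{32d^2}\Big).$$

For intervals, the budget $4K\lceil128\gamma^{-2}\log(28/\alpha)\rceil$ gives error at most $\alpha$. Unlike the IRIS guarantees, this holds at finite $K$ and does not involve $K_1$. It does require sub-Gaussian radii and a known radius gap, which IRIS does not. We have not optimized the constants. The proof is in Appendix B.

## 6 Shared Seeds and Bounded Ranges

A policy might evade Theorem 1 by drawing its score at random. This restores a linear budget, but not an exponentially small error.

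**Theorem 3** (Seeded policies)**.** *Let $1\le q<d$, $c>0$, and $A:=2+(q+1)\gamma\sqrt{c+2}$.*

*(i) Every sequence of seeded $q$-channel index policies with budgets $\lfloor cK\rfloor$ satisfies*

$$\liminf_{K\to\infty}\ \sup_{\mathcal G(K,K)}\Pr(\widehat k\ne k^*)\ \ge\ \tfrac12A^{-2((3/2)^q-1)} .$$

*(ii) If $c$ is an even integer, a seeded one-channel policy with budget $cK$ has error at most $71d^2/(\gamma\sqrt c)$ on every instance satisfying Assumptions 1–2.*

For one channel, the bounds match in $c$. Error $\alpha$ requires $c=\Theta(\alpha^{-2})$, whereas $d$ channels need only $c=O(\log(1/\alpha))$. For $2\le q<d$, we prove a polynomial lower bound but do not determine the best exponent.

A policy might instead know a bound on the mean radii. A weighted score then works, and no other single index improves its budget by more than a constant factor.

**Corollary 1** (Weighted scores are optimal in order)**.** *Let $d=2$, $\gamma\le1$, and $R\ge12\gamma$. Restrict $\mathcal G(K,K)$ to instances whose second mean coordinates lie in a given interval of length $R$. Consider the values of $c$ for which unseeded one-channel policies with budgets $\lfloor cK\rfloor$ can attain worst-case PCS with limit inferior at least $2/3$. Their infimum is $\Theta(R^2/\gamma^4)$, with absolute constants. The score $x_1+\gamma x_2/(R+\gamma)$ attains this order.*

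Both results are proved in Appendix C.

## A Proofs for Fewer Channels than Objectives

Fix an unseeded policy, and give each pair $(i,k)$ an infinite stream of observations. Order the *keys* $(I_{ik}(t),k)$ by index, with smaller labels ranking higher among equal indices. Each channel then samples the largest key. For a *threshold* $\lambda\in[-\infty,\infty]\times\{1,\dots,K\}$, define

$$\tau_{ik}(\lambda):=\inf\{t\ge0:(I_{ik}(t),k)<\lambda\}.$$

Let $N_{ik}$ be the number of observations that channel $i$ takes from $k$. Given an integer cap $n\ge1$, define the workload

$$W_i(x,\lambda):=\frac1J\sum_{k\le J}\mathbb E_x[\tau_{ik}(\lambda)\wedge n],$$

where the subscript $x$ means that $k$ has observations $\mathcal N(x,I_d)$. The workload is nonincreasing in $\lambda$. For a finitely supported distribution $\pi$ on $\mathbb R^d$, let $W_i(\pi,\lambda)$ be its average over $x\sim\pi$.

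**Lemma 1** (Thresholds)**.**

*(a) If $\sum_k\tau_{ik}(\lambda)\ge B_i$, then $N_{ik}\le\tau_{ik}(\lambda)$ for every $k$.*

*(b) For every $\pi$ and $a\in(0,n)$, some $\lambda$ satisfies $a\le W_i(\pi,\lambda)\le a+n/J$.*

*(c) $|W_i(x,\lambda)-W_i(y,\lambda)|\le n^{3/2}\|x-y\|_2/2$.*

*Proof.* (a) Suppose that $k$ is sampled when its count is $\tau_{ik}(\lambda)$. All current keys are then below $\lambda$, so every $k'$ has count at least $\tau_{ik'}(\lambda)$. The channel has therefore already used $B_i$ observations, a contradiction.

(b) We have $\tau_{ik}(\lambda)>t$ exactly when the smallest key of $k$ at counts $0,\dots,t$ is at least $\lambda$. Sum the laws of these smallest keys over $k\le J$ and $0\le t<n$, and divide by $J$. The resulting measure $\nu$ has total mass $n$ and mass at most $n/J$ on each label. Moreover, $W_i(\pi,\lambda)=\nu\{\text{keys}\ge\lambda\}$.

Choose $z$ with $\nu\{\text{index}>z\}\le a\le\nu\{\text{index}\ge z\}$. As $\lambda$ runs through $(z,1),\dots,(z,K)$, the tail mass rises from the left quantity to the right one in steps of at most $n/J$. Take the first such $\lambda$ at which it is at least $a$.

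(c) The variable $\tau_{ik}(\lambda)\wedge n$ lies in $[0,n]$ and depends only on $\xi_k$ and $n$ observations. By Pinsker's inequality, the two laws of those observations are within total variation distance $\sqrt n\|x-y\|_2/2$. □

Let $\pi$ be finitely supported on $\{y:\theta\succ y\}$, and let $e_1,\dots,e_d$ be the coordinate vectors. Define a random instance $\mathsf I(\theta,\pi)\in\mathcal G(K,J)$ as follows.

- The target is uniform on $\{1,\dots,J\}$ and has mean $\theta$.
- The other alternatives $k\le J$ have independent means drawn from $\pi$.
- The alternatives $k>J$ have mean $\theta-\gamma e_1$.

**Lemma 2** (An undersampled target is missed)**.** *Fix $\eta,p\in(0,1)$, and put $n_0:=\lfloor2(1-\eta)\log J/\gamma^2\rfloor$. Suppose that $n\le n_0$, that $\pi(\{\theta-\gamma e_d\})\ge p$, and that $W_i(\pi,\lambda_i)\ge B_i/J+1$ for every $i$. Then, on $\mathsf I(\theta,\pi)$,*

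$$\Pr(\widehat k=k^*)\le\frac1J\sum_{k\le J}\Pr\nolimits_\theta\Big(\sum_i\tau_{ik}(\lambda_i)\ge n_0\Big)+o(1)$$

*as $J\to\infty$. The error term depends only on $J,\eta,p,q$ and $\gamma$.*

*Proof.* Let $P_k$ be the law given $k^*=k$, and put $N_k:=\sum_iN_{ik}$. Fix $i$. Under $P_k$, the variables $\tau_{ik'}(\lambda_i)\wedge n$, for $k'\le J$ and $k'\ne k$, are independent and lie in $[0,n]$. Their expected sum is at least $B_i+J-n$. By Chebyshev's inequality, the sum is below $B_i$ with probability at most $Jn^2/(J-n)^2=o(1)$. Lemma 1(a) gives

$$P_k(N_k\ge n_0)\le\Pr\nolimits_\theta\Big(\sum_i\tau_{ik}(\lambda_i)\ge n_0\Big)+o(1).\tag{1}$$

Obtain $P_k'$ from $P_k$ by changing $\mu_k$ to $\theta-\gamma e_d$. Obtain $P_0$ by drawing all of the first $J$ means from $\pi$. Then $P_0\ge pP_k'$.

The law of the policy's record is unchanged if all channels read the observations of $k$ from one stream. The likelihood ratio $dP_k/dP_k'$ of that record is

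$$\exp\Big(\gamma\sum_{t\le N_k}Z_t+\frac{N_k\gamma^2}{2}\Big),$$

where the $Z_t$ are i.i.d. standard Gaussian under $P_k$. By Kolmogorov's inequality, $\max_{s\le n_0}\gamma\sum_{t\le s}Z_t\le(\eta/2)\log J$ except with probability at most $8/(\eta^2\log J)$. When this holds and $N_k<n_0$, the likelihood ratio is at most $J^{1-\eta/2}$. Hence

$$P_k(\widehat k=k,\ N_k<n_0)\le\frac8{\eta^2\log J}+\frac{J^{1-\eta/2}}{p}P_0(\widehat k=k).$$

The average of the right side over $k\le J$ is $o(1)$, since $\sum_kP_0(\widehat k=k)\le1$. Adding the average of (1) proves the lemma. □

We use the following form of the Hex theorem (Gale, 1979). If $\{0,\dots,N\}^d$ is colored with colors $1,\dots,d$, then for some $l$ a path of color $l$ joins the faces $x_l=0$ and $x_l=N$. Consecutive points of the path differ by at most one in each coordinate.

**Lemma 3** (A lexicographic collision)**.** *Let $q<d$ and $\delta>0$. Put $L_1:=\gamma$, $L_l:=\gamma\prod_{j<l}(\lfloor L_j/\delta\rfloor+1)$, and $Q:=\prod_{l\le d}[0,L_l]$. For every continuous $v:Q\to\mathbb R^q$, there are $x,x'\in Q$ and $l\le d$ such that*

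$$\|v(x)-v(x')\|_\infty<1,\qquad|x_j-x_j'|<\delta\ \ (j<l),\qquad x_l\ge x_l'+\gamma .$$

*Proof.* Divide each side of $Q$ into $N$ equal parts, where $N$ is a multiple of every integer $L_l/\gamma$. Take $N$ so large that $v$ changes by less than $1/d$, in the maximum norm, between adjacent grid points.

Give each grid point $y$ a color $i\in\{1,\dots,d\}$ such that every coordinate of $v(y)$ is at distance at least $1/(2d)$ from $\mathbb Z+i/d$. Each coordinate rules out at most one color. Since $q<d$, a color is available.

The Hex theorem gives a path of some color $l$ that crosses $Q$ in direction $l$. Along it, no coordinate of $v$ can cross $\mathbb Z+l/d$, because that would require a step of at least $1/d$. Thus $v$ stays in one open unit cube.

The path visits each height $y_l=0,\gamma,2\gamma,\dots,L_l$. Choose one point at each of these $L_l/\gamma+1$ heights. The vector $(\lfloor y_j/\delta\rfloor)_{j<l}$ takes at most $L_l/\gamma$ values, so two chosen points share it. These are $x$ and $x'$. □

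**Lemma 4** (Capped greedy sampling)**.** *Fix $\alpha,\eta\in(0,1)$ and $p\in(0,1]$, and put $n_1:=\lceil2(1+\eta)\log K/\gamma^2\rceil$. There are a constant $C=C(\alpha,\gamma)$ and a one-channel policy with budget $\lceil pJn_1+CK\rceil$ whose PCS is at least $p(1-\alpha)-o(1)$ as $K\to\infty$, uniformly on $\mathcal G(K,J)$.*

*Proof.* *Sampling.* Choose $n_e\ge1$ with $\sum_{t\ge n_e}e^{-t\gamma^2/32}\le\alpha$. Using $\xi_k$, make each alternative *active* with probability $p$. Inactive alternatives have index $-\infty$. An active alternative with count $t$ and sample mean $\bar X_k(t)$ has index

$$+\infty\ \ (t<n_e),\qquad\bar X_{k,1}(t)\ \ (n_e\le t<n_1),\qquad-\infty\ \ (t\ge n_1).$$

Write $m_l:=\mu_{k^*,l}$. Let $T_k\le n_1$ be the first count at which the index of $k$ is below $m_1-\gamma/2$. Every alternative has $\mathbb ET_k\le pn_1$. If $\mu_{k,1}\le m_1-\gamma$, then also

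$$\mathbb ET_k\le n_e+\sum_{t\ge1}e^{-t\gamma^2/8}\le n_e+8/\gamma^2 .$$

Take $C:=n_e+8/\gamma^2+1$. By Chebyshev's inequality, $\sum_kT_k$ exceeds the budget with probability at most $n_1^2/K$. No alternative is sampled beyond $T_k$ until every $k'$ has reached $T_{k'}$. Hence, with probability $1-o(1)$, every $k$ receives at least $T_k$ observations.

Put $Y_k:=\bar X_k(n_1)$, defined on the infinite stream. Let $S_0$ be the set of active alternatives such that

$$\bar X_{k,1}(t)-Y_{k,1}\ge-\gamma/4\qquad(n_e\le t\le n_1).$$

These differences are centered Gaussians with variances at most $1/t$, and they are jointly independent of $Y_k$. Thus $S_0$ is independent of $(Y_k)_k$, and $\Pr(k^*\in S_0)\ge p(1-\alpha)$.

The policy knows the set $S_0'$ of members of $S_0$ that received at least $n_1$ observations. Every $k\in S_0$ with $Y_{k,1}\ge m_1-\gamma/4$ has $T_k=n_1$. With probability $1-o(1)$, all such $k$ therefore belong to $S_0'$.

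*Selection.* Choose $h\in(0,\gamma/16)$ with $(1+\eta)(1-4h/\gamma)^2>1$. By a union bound, with probability $1-o(1)$,

$$|Y_{k,l}-\mu_{k,l}|<\gamma-4h\qquad\text{for all }k,l.\tag{2}$$

For a nonempty set $S$, define *filter $l$* as follows. Put $F_S(y):=\#\{k\in S:Y_{k,l}\ge y\}$. Let $\hat y$ be the largest $y\in h\mathbb Z$ with $F_S(y)>F_S(y-h)/2$. Keep the members with $Y_{k,l}\ge\hat y-2h$. The policy applies filters $1,\dots,d$ to $S_0'$ and returns a survivor. If $S_0'$ is empty, it returns any alternative.

We first analyze the sets $S_1,\dots,S_d$ obtained by filtering $S_0$ instead. The set $S:=S_{l-1}$ is independent of $(Y_{k,l})_k$. Condition on it, and suppose that it contains $k^*$ and that all its members tie with $k^*$ before coordinate $l$. Let $H:=\{k\in S:\mu_{k,l}=m_l\}$. The other members have $\mu_{k,l}\le m_l-\gamma$. On (2), therefore, $F_S=F_H$ on $[m_l-4h,\infty)$, and both vanish above $m_l+\gamma$.

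Put $\varepsilon:=e^{-n_1h^2/2}=o(1)$. Two estimates locate $\hat y$.

- Let $y_0$ be the point of $h\mathbb Z$ in $(m_l-2h,m_l-h]$. Each member of $H$ falls below $y_0$ with probability at most $\varepsilon$. By Markov's inequality, $F_H(y_0)>|H|/2$ except with probability at most $2\varepsilon$.
- Let $y\ge m_l+h$. For $k\in H$, the Gaussian density gives $\Pr(Y_{k,l}\ge y\mid Y_{k,l}\ge y-h)\le\varepsilon$. Conditioning on $F_H(y-h)$ and using Markov's inequality gives $\Pr(F_H(y)>F_H(y-h)/2)\le2\varepsilon$.

On (2), the second estimate is needed for at most $\gamma/h+1$ grid points. Outside an event of probability $o(1)$, we thus have $y_0\le\hat y<m_l+h$ and $Y_{k^*,l}\ge m_l-h$. The cutoff $\hat y-2h$ then lies in $(m_l-4h,m_l-h)$, so $k^*\in S_l\subseteq H$. By induction on $l$, $\Pr(S_d=\{k^*\})\ge p(1-\alpha)-o(1)$.

On these events, the first filter depends only on members with $Y_{k,1}\ge m_1-4h$. Since $4h<\gamma/4$, it gives the same result on $S_0'$ as on $S_0$. □

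*Proof of Theorem 1.* We first bound the PCS from above in (i), and may assume $b<1$. Fix $\eta\in(0,1)$ with $b<(1-\eta)^2$, and take any $q$-channel policy. Use the cap $n:=n_0$ of Lemma 2, and put

$$a_i:=\frac{B_i/J+1}{1-\eta},\qquad\rho:=n^{-3/2},\qquad\delta:=\rho/\sqrt d .$$

For large $K$, we have $a_i+2<n\le J$. Let $Q$ be the box of Lemma 3. Cover it by finitely many open Euclidean balls of radius $\rho$, with centers $y$ and a subordinate continuous partition of unity $(\psi_y)$. By Lemma 1(b), choose $\lambda_i(y)$ with

$$a_i+2\le W_i(y,\lambda_i(y))\le a_i+3 .$$

Let $r_i(y)$ be the integer rank of $\lambda_i(y)$ among the distinct thresholds chosen for channel $i$. Define the continuous functions $v_i(x):=\sum_y\psi_y(x)r_i(y)$.

Let $R_i(x)$ be the interval spanned by the ranks $r_i(y)$ with $\psi_y(x)>0$. It has integer endpoints and contains $v_i(x)$. By Lemma 1(c) and monotonicity, every chosen threshold $\lambda$ with rank in $R_i(x)$ satisfies

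$$a_i+\tfrac32\le W_i(x,\lambda)\le a_i+\tfrac72 .\tag{3}$$

Apply Lemma 3 to $v$, obtaining $x,x'$ and $l$. Disjoint intervals with integer endpoints are at distance at least one. Hence $R_i(x)$ and $R_i(x')$ share an integer. The corresponding threshold $\lambda_i$ satisfies (3) at both $x$ and $x'$.

Put $\theta:=x$, and obtain $\theta'$ from $x'$ by replacing its first $l-1$ coordinates with those of $x$. Then $\theta\succ\theta'$ and $\|\theta'-x'\|_2\le\rho$. Lemma 1(c) gives $W_i(\theta',\lambda_i)\ge a_i$.

Let $\pi$ put mass $1-\eta$ on $\theta'$ and mass $\eta$ on $\theta-\gamma e_d$. Then $W_i(\pi,\lambda_i)\ge B_i/J+1$, so Lemma 2 applies. The event $\sum_i\tau_{ik}(\lambda_i)\ge n$ implies $\sum_i(\tau_{ik}(\lambda_i)\wedge n)\ge n$. By Markov's inequality, the PCS on $\mathsf I(\theta,\pi)$ is at most

$$\frac1n\sum_iW_i(\theta,\lambda_i)+o(1)\le\frac1n\sum_i\Big(a_i+\frac72\Big)+o(1)\le\frac b{(1-\eta)^2}+o(1),$$

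uniformly over policies. Some realization of the instance satisfies the same bound. Letting $\eta\downarrow0$ gives $\limsup\mathrm{PCS}_q^*\le b$.

For the converse in (i), suppose $b>0$. The hypothesis gives $\log J\sim\log K$ and $K=o(J\log J)$. With $p:=\min\{b,1\}/(1+\eta)^2$, the budget of Lemma 4 is at most $B_K$ for large $K$. Let $\alpha,\eta\downarrow0$. When $J=K$, the same proof works with $n_e=n_1$ and budget $\lceil pKn_1+K\rceil$. This is equal allocation on the active alternatives.

For (ii), use Lemma 4 with $p=1$ and $\eta=1/2$. Its budget is $O(K)$. □

## B Proofs for One Channel per Objective

Say that a real score $\varphi$ has *margin* $\rho>0$ on an instance if $\varphi(x)>\varphi(x')$ whenever $\|x-\mu_{k^*}\|_\infty<\rho$ and $\|x'-\mu_k\|_\infty<\rho$ for some $k\ne k^*$.

**Lemma 5** (One greedy channel)**.** *Under Assumption 2, run one channel of Algorithm 1 with a score of margin $\rho$. It nominates $k^*$ except with probability at most $10d\,e^{-n_e\rho^2/2}$.*

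*Proof.* Put $s:=n_e\rho^2/2$. We may assume $s\ge1$, since otherwise the bound exceeds one.

If $Z_t$ is the sum of $t$ centered observations of one coordinate, then $\exp(\pm\rho Z_t-t\rho^2/2)$ is a nonnegative supermartingale. By its maximal inequality, $\|\bar X_{k^*}(t)-\mu_{k^*}\|_\infty<\rho$ for all $t\ge n_e$, except with probability at most $2de^{-s}$. On that event, no $k\ne k^*$ is sampled beyond

$$T_k:=\inf\{t\ge n_e:\|\bar X_k(t)-\mu_k\|_\infty<\rho\}.$$

Moreover,

$$\mathbb E[T_k-n_e]\le\sum_{t\ge n_e}2de^{-t\rho^2/2}\le2de^{-s}\Big(1+\frac2{\rho^2}\Big)\le4dn_ee^{-s}.$$

By Markov's inequality, $\sum_{k\ne k^*}(T_k-n_e)<Kn_e/2$ except with probability at most $8de^{-s}$. On both events, the target receives more than half of the $Kn_e$ greedy observations. □

**Lemma 6** (Margin of a grid)**.** *Under Assumption 1, $\varphi_u$ has margin*

$$\rho(u):=\min_{l<d}\operatorname{dist}(\mu_{k^*,l},\,u+w\mathbb Z)$$

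*whenever this number is positive.*

*Proof.* Note that $\rho(u)\le w/2=\gamma/4$. Take $x,x'$ and $k$ as in the definition of margin, and let $l$ be the first coordinate in which $\mu_{k^*}$ and $\mu_k$ differ. For $j<l$, both $x_j$ and $x'_j$ lie in the grid cell of $\mu_{k^*,j}$. Also $x_l-x_l'>\gamma-2\rho(u)\ge w$. Thus the scores agree before entry $l$, and $\varphi_u(x)$ is larger at entry $l$. □

*Proof of Theorem 2.* Each channel is an index rule, with index $+\infty$ until the count reaches $n_e$.

Each of the first $d-1$ coordinates of $\mu_{k^*}$ is at distance less than $w/(2d)$ from at most one of the $d$ sets $iw/d+w\mathbb Z$. Hence $\rho(iw/d)\ge\gamma/(4d)$ for some $i$. By Lemmas 5 and 6, that channel nominates $k^*$ except with probability at most $10d\exp(-n_e\gamma^2/(32d^2))$.

Each nominee $k_i$ is independent of the data in channel $i+1$. Therefore $\|x^{(i)}-\mu_{k_i}\|_\infty<\gamma/4$ for all $i$, except with probability at most $2d^2\exp(-n_e\gamma^2/32)$. On this event, estimates of tied coordinates differ by less than $\gamma/2$, while a gap of at least $\gamma$ leaves a difference above $\gamma/2$. So an estimate of the target beats the estimate of every different nominee.

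Since beating is asymmetric, the algorithm returns $k^*$ on both events. Finally, $10d+2d^2\le7d^2$ for $d\ge2$. □

## C Proofs for Shared Seeds and Bounded Ranges

The hard instance in Appendix A depends on the policy. Against a seeded policy, we need a finite family fixed in advance.

**Lemma 7** (Nested cycles)**.** *Let $M_1,\dots,M_q$ be positive integers. Put $v_0:=1$ and $v_j:=(M_j+1)v_{j-1}$. There is a digraph on a set $V\subset\mathbb R^{q+1}$ of size $v_q$, whose arcs have levels $1,\dots,q$, with the following properties.*

*(a) Every $q$-coloring of $V$ contains a monochromatic directed cycle.*

*(b) Each vertex has $v_{j-1}$ outgoing arcs of level $j$.*

*(c) Each level-$j$ arc $\theta\to\theta'$ has a witness $z\in\mathbb R^{q+1}$ with $\theta\succ z$ and $\|z-\theta'\|_2\le\gamma/M_j$.*

*Proof.* Start with $V_0:=\{0\}\subset\mathbb R$ and no arcs. Let $V_j$ be the union of the copies

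$$V_j^{(t)}:=\{(t\gamma/M_j,\ x-2t\gamma e_1):x\in V_{j-1}\},\qquad t=0,\dots,M_j .$$

At every stage, first coordinates lie in $[0,\gamma]$. Each copy inherits the arcs and witnesses of $V_{j-1}$, because $\succ$ is preserved by translation and by prefixing a common coordinate. Add level-$j$ arcs from every vertex of copy $t$ to every vertex of copy $t+1$, modulo $M_j+1$. Set $V:=V_q$. Property (b) is immediate.

For a new arc with $t<M_j$, obtain $z$ from $\theta'$ by lowering its first coordinate by $\gamma/M_j$. Then $z_1=\theta_1$ and $\theta_2-z_2\ge2\gamma-\gamma=\gamma$. For $t=M_j$, take $z=\theta'$, so that $\theta_1-z_1=\gamma$. This proves (c).

For (a), color $V_j$ with $j$ colors. If color $j$ appears in every copy, one such vertex from each copy forms a cycle. This always happens when $j=1$. Otherwise some copy uses at most $j-1$ colors, and induction applies. □

*Proof of Theorem 3.* (i) Apply Lemma 7 with

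$$M_j:=\big\lceil(q+1)\gamma\sqrt{(c+2)v_{j-1}}\big\rceil,$$

and append zeros to all vectors to reach dimension $d$. Then $v_j\le Av_{j-1}^{3/2}$, so $|V|\le A^{2((3/2)^q-1)}$.

For $\theta\in V$, let $\pi_\theta$ put mass $1/(q+1)$ on $\theta-\gamma e_d$, and mass $1/((q+1)v_{j-1})$ on the witness of each level-$j$ arc leaving $\theta$.

Fix an unseeded policy. Use Appendix A with $J=K$, $\eta=1/2$, and the cap $n:=\lfloor n_0/q\rfloor\to\infty$. For large $K$, Lemma 1(b) gives thresholds $\lambda_i(\theta)$ with

$$c+1\le W_i(\pi_\theta,\lambda_i(\theta))\le c+2 .$$

Define $s_i(x,\lambda):=K^{-1}\sum_k\Pr_x(\tau_{ik}(\lambda)\ge n)$, which is nonincreasing in $\lambda$. By Lemma 2, on $\mathsf I(\theta,\pi_\theta)$,

$$\Pr(\widehat k=k^*)\le\sum_is_i(\theta,\lambda_i(\theta))+o(1).\tag{4}$$

We claim that for large $K$, uniformly over policies, every arc $\theta\to\theta'$ and every $i$ satisfy

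$$s_i(\theta',\lambda_i(\theta))<\frac1{2q}.\tag{5}$$

Let the arc have level $j$ and witness $z$, and write $\lambda:=\lambda_i(\theta)$. The mass of $z$ under $\pi_\theta$ gives $W_i(z,\lambda)\le g:=(c+2)(q+1)v_{j-1}$. Hence $a:=s_i(z,\lambda)\le g/n\to0$. Put $a':=s_i(\theta',\lambda)$.

Draw a uniform label $k$ and observe it until time $\tau_{ik}(\lambda)\wedge n$. The relative entropy of this record under mean $z$, with respect to mean $\theta'$, equals the expected sample size times $\|z-\theta'\|_2^2/2$. By data processing, it bounds the binary relative entropy $\mathrm{kl}$ between the two probabilities of any event determined by the record (Kaufmann et al., 2016, Lemma 1). Thus

$$\mathrm{kl}(a,a')\le\frac{g\gamma^2}{2M_j^2}\le\frac1{2(q+1)} .$$

With $h_2$ denoting binary entropy,

$$\mathrm{kl}(a,a')\ge(1-a)\log\frac1{1-a'}-h_2(a)\ge(1-a)a'-h_2(a).$$

Therefore $a'\le1/(2(q+1))+o(1)$, which proves (5).

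Suppose that every $\theta\in V$ has a channel $i$ with $s_i(\theta,\lambda_i(\theta))\ge1/(2q)$. Color $\theta$ by such a channel. On an arc $\theta\to\theta'$ whose ends both have color $i$, inequality (5) and monotonicity force $\lambda_i(\theta')<\lambda_i(\theta)$. This is impossible around the cycle of Lemma 7(a).

By (4), some $\theta\in V$ therefore has PCS at most $1/2+o(1)$. When $\theta$ is uniform on $V$, the error is at least $(1/2-o(1))/|V|$. Neither this distribution over instances nor the $o(1)$ term depends on the policy. Averaging over the seed proves (i).

(ii) Draw $u$ uniformly from $[0,w)$. Run one channel of Algorithm 1 with score $\varphi_u$ and $n_e=c/2$, and return its nominee. By Lemmas 5 and 6, the error is at most

$$10d\,\mathbb Ee^{-n_e\rho(u)^2/2}\le\frac{10d(d-1)}{w}\int_{-\infty}^{\infty}e^{-n_ex^2/2}\,dx=\frac{40\sqrt\pi\,d(d-1)}{\gamma\sqrt c}\le\frac{71d^2}{\gamma\sqrt c}.\qquad\square$$

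*Proof of Corollary 1.* Take $q=1$ and $d=2$ in the preceding lower bound. The second mean coordinates span an interval of length

$$(2M_1+1)\gamma\le\big(4\gamma\sqrt{c+2}+3\big)\gamma .$$

If the right side is at most $R$, translate the family into the given interval. Every unseeded policy then has PCS at most $1/2+o(1)$ on one of its instances.

A PCS of $2/3$ therefore requires $4\gamma\sqrt{c+2}>R/\gamma-3\ge3R/(4\gamma)$. This gives $c+2>9R^2/(256\gamma^4)>4$, and hence $c>9R^2/(512\gamma^4)$.

Conversely, let $\varphi(x):=x_1+\gamma x_2/(R+\gamma)$. For $k\ne k^*$, we have $\varphi(\mu_{k^*})-\varphi(\mu_k)\ge\gamma^2/(R+\gamma)$, whichever objective first separates them. So $\varphi$ has margin $\rho:=\gamma^2/(4(R+\gamma))$. Lemma 5 with $n_e:=\lceil2\rho^{-2}\log60\rceil$ gives error at most $1/3$ at $c=2n_e=O(R^2/\gamma^4)$. □
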